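\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\vs}{\varsigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The canonical dual value and a sharp zero-gap transition for randomly oriented fourth-order problems with fixed cost terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}~
We determine when the canonical dual method solves a large mixed integer fourth-order problem with fixed cost terms whose data are in random orientation. Each of the two matrices is a diagonal part plus a coupling part, and the coupling parts and the load are rotated by one Haar orthogonal matrix. The diagonal entries and the fixed costs take finitely many values. The coupling parts may have any bounded limiting spectrum, with no outliers below it. We prove that the dual value per variable converges to the value of an explicit concave program, in which two scalar inequalities replace the matrix inequality. When the lower spectral edge is regular, we obtain a sharp transition. If no fixed cost penalizes switching a variable on and an explicit scalar inequality holds strictly, the duality gap is exactly zero with high probability. If that inequality cannot be met even weakly, or if a positive fraction of the variables carries such a penalty, the gap is proportional to the dimension.

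\medskip
\noindent\textbf{Keywords}~ Canonical duality $\cdot$ Fixed costs $\cdot$ Duality gap $\cdot$ Semidefinite relaxation $\cdot$ Random matrices

\medskip
\noindent\textbf{Mathematics Subject Classification}~ 90C11, 90C22, 90C26, 60B20

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{primal}
(\mathcal P_b):\quad \min\Big\{P(x,v)=\tfrac12x^TAx-c^Tx+\tfrac1{2n}\big(\tfrac12x^TBx-\alpha n\big)^2-f^Tv\ \Big|\ -v\le x\le v,\ v\in\{0,1\}^n\Big\},
\end{equation}
where $A$ is symmetric, $B\succeq0$, $\alpha>0$ and $c,f\in\R^n$. This is the problem of Jin and Gao \cite{JG}, with $B$ and $\alpha$ scaled so that all terms have order $n$. Switching on the variable $i$ is penalized when $f_i<0$.

Extending work on box constraints \cite{Gao} and on quadratic fixed cost problems \cite{GRS}, Jin and Gao associate with $(\mathcal P_b)$ a concave maximization problem in $n+1$ variables, the canonical dual. They show that a critical point at which a certain matrix is positive definite yields a global minimizer, and they solve eight small examples in this way. Since $(\mathcal P_b)$ is NP-hard, such a point cannot be expected to exist always. The usefulness of the method depends on whether it exists for typical large instances, and on what the dual delivers when it does not.

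The canonical dual is the dual of a Shor-type semidefinite relaxation, and such relaxations have been studied on random data from two directions. First, exactness has been proved for random quadratically constrained problems with few constraints relative to the dimension \cite{BY,WK}, and has been studied for random standard quadratic programs \cite{Chen}. Here there is one constraint for each variable. Second, limiting values are known for homogeneous Boolean objectives. Montanari and Sen \cite{MS} showed that for a Gaussian matrix the value is asymptotically the eigenvalue bound. Sparse models are treated in \cite{MOSW}, and \cite{Rank} finds the optimal rank and the first correction to the value for orthogonally invariant matrices. With a linear term of the same order as the quadratic one, the multipliers depend on the matrix and the eigenvalue bound no longer gives the answer. The closest work in that regime is the non-rigorous cavity calculation of Javanmard, Montanari and Ricci-Tersenghi \cite{JMR} for a spiked Gaussian matrix. For orthogonally invariant matrices there are also exact results on convex regression \cite{GAK} and on free energies of spin models \cite{FW,FMWW,OAI}. These do not concern the relaxation.

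We study instances in random orientation, under assumptions (A1) and (A2) of Section 2: finitely many diagonal types, and bounded convergent spectra without lower outliers. There are three results.
\begin{itemize}
\item The dual value divided by $n$ converges to an explicit concave program (Theorem \ref{th:value}).
\item If the lower spectral edge is regular, $f\ge0$, and two scalar equations have a solution that satisfies a strict scalar inequality, then with high probability the gap is \emph{exactly} zero (Theorem \ref{th:exact}). This can happen when almost half of the eigenvalues of the Hessian are negative.
\item If the edge is regular, and either no solution satisfies that inequality even weakly or a positive fraction of the $f_i$ is negative, then with high probability the gap is at least a constant times $n$ (Theorem \ref{th:gap}).
\end{itemize}
For regular edges, this leaves only the case of equality undecided. To our knowledge, neither the value for a general spectrum nor the transition was known, even for box constrained quadratic programs.

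We build the multipliers by vector approximate message passing \cite{RSF,Tak}, analysed by Bolthausen's conditioning method \cite{Bol}. The main difficulty is to prove that multipliers which depend on the matrix are dual feasible. For Gaussian matrices, Celentano \cite{Cel} controls a Hessian after conditioning on such an iteration by means of a Gaussian comparison inequality. We use harmonic means instead, which work for every spectrum.

Section 2 introduces the limiting dual problem, and Section 3 turns its solution into approximate primal and dual solutions. Section 4 proves dual feasibility and the formula for the value. Sections 5 and 6 treat the two sides of the transition. Examples and conclusions follow in Sections 7 and 8.

\section{Limiting canonical dual problem}

Let $G(\vs,\sigma)=A+\vs B+2\Diag(\sigma)$. The canonical dual of \cite{JG}, in its reduced form, is to maximize
\begin{equation}\label{dual}
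\Pi(\vs,\sigma)=-\tfrac12c^TG(\vs,\sigma)^{-1}c-\sum_i(f_i+\sigma_i)^+-n\big(\tfrac12\vs^2+\alpha\vs\big)
\end{equation}
over $S^+=\{\vs\ge-\alpha,\ \sigma\ge0,\ G(\vs,\sigma)\succ0\}$. The \emph{duality gap} is $\min P-\sup_{S^+}\Pi$. It is nonnegative because of the identity
\begin{align}
P(x,v)={}&\tfrac12x^TGx-c^Tx-\sum_i(f_i+\sigma_i)^+-n\big(\tfrac12\vs^2+\alpha\vs\big)+\sum_i\sigma_i(v_i-x_i^2)\nonumber\\
&+\sum_i\big[(f_i+\sigma_i)^+-(f_i+\sigma_i)v_i\big]+\tfrac n2\big(\tfrac1{2n}x^TBx-\alpha-\vs\big)^2.\label{identity}
\end{align}

Let $O$ be a Haar distributed $n\times n$ orthogonal matrix, let $\alpha$ be fixed, and let
\[
A=\Diag(a_i)+O^TA_0O,\qquad B=\Diag(b_i)+O^TB_0O,\qquad c=O^Tc_0 .
\]
All other data are deterministic and satisfy the following conditions as $n\to\infty$. Throughout, $\ip xy=x^Ty/n$ and $\|x\|^2=\ip xx$. For matrices, $\|\cdot\|$ is the operator norm.
\begin{itemize}
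\item[(A1)] The triples $\theta_i=(a_i,b_i,f_i)$, with $b_i\ge0$, lie in a fixed finite set, each element of which has a positive limiting frequency.
\item[(A2)] $A_0$ and $B_0\succeq0$ are symmetric with bounded norms. For each $\vs\ge-\alpha$, the eigenvalue distribution of $\Lambda=A_0+\vs B_0$ converges to a law $\mu$, and $\lambda_{\min}(\Lambda)\to\lambda_-:=\min\operatorname{supp}\mu$. There is a finite measure $\nu\ne0$ such that $\ip{c_0}{\phi(\Lambda)c_0}\to\int\phi\,d\nu$ for all continuous $\phi$.
\end{itemize}
The measures $\mu,\nu$ depend on $\vs$. The matrices $A_0,B_0$ need not commute. By conditioning, $A_0,B_0,c_0$ may also be random and independent of $O$, provided that (A2) holds almost surely. We write w.h.p.\ for ``with probability tending to one''.

We say that $\mu$ has a \emph{regular edge} if it has no atom at $\lambda_-$ and $\int(\lambda-\lambda_-)^{-2}d\mu=\infty$. Semicircle laws, uniform laws and Marchenko--Pastur laws without an atom have regular edges.

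Fix $\vs$. For $s>-\lambda_-$ put
\[
m(s)=\int\frac{d\mu(\lambda)}{\lambda+s},\qquad R(s)=\frac1{m(s)}-s .
\]
Let $\theta=(a,b,f)$ have the limiting law of the $\theta_i$, let $g$ be an independent standard normal variable, and let $f^-=\max\{-f,0\}$. The unknowns of the \emph{limiting dual problem} are two numbers $\gamma,\omega>-\lambda_-$ and a function $\sigma=\sigma(g,\theta)\ge f^-$. With $d=a+\vs b+2\sigma$, the problem is
\begin{equation}\label{limit}
\V(\vs)=\sup\Big\{-\frac12\int\frac{d\nu(\lambda)}{\lambda+\gamma}-\E(f+\sigma)\ \Big|\ \E\frac{g^2}{d+R(\gamma)}\le m(\gamma),\ \ \E\frac1{d+R(\omega)}\le m(\omega)\Big\}.
\end{equation}
Both random denominators are required to be positive almost surely.

This is a concave program. Indeed, for a weight $w>0$ with $\E w=1$, the harmonic mean of a variable $y\ge0$ is
\begin{equation}\label{harm}
H_w(y)=\frac1{\E[w/y]}=\inf\{\E[wyZ^2]\mid \E[wZ]=1\}.
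\end{equation}
Since $\E[wZ^2]\ge1$, the function $(d,r)\mapsto H_w(d+r)-r$ is concave, and it is nondecreasing in $r$. For the same reason $R$ is concave and nondecreasing. It is also bounded. Hence
\[
C_1(\sigma,\gamma)=H_{g^2}(d+R(\gamma))-R(\gamma)-\gamma,\qquad C_2(\sigma,\omega)=H_1(d+R(\omega))-R(\omega)-\omega
\]
are concave, and the constraints of \eqref{limit} read $C_1\ge0$, $C_2\ge0$.

Write $r_1=R(\gamma)$, $r_2=R(\omega)$, $m_1=m(\gamma)$, $m_2=m(\omega)$. A \emph{stationary system} is a feasible point of \eqref{limit} with numbers $\tau>0$, $p\ge0$ such that
\[
X=\frac{\tau g}{d+r_1},\qquad Y=\frac{\sqrt p}{d+r_2}
\]
satisfy
\begin{gather}
X^2+Y^2\le1,\quad\text{with equality where }\sigma>f^-,\label{K1}\\
\E[gX]=\tau m(\gamma),\qquad -\tau^2m'(\gamma)=\int\frac{d\nu(\lambda)}{(\lambda+\gamma)^2}+R'(\gamma)\E X^2,\label{K2}\\
\text{if }p>0:\qquad \E\frac1{d+r_2}=m_2,\qquad R'(\omega)\,\E\Big(\frac1{m_2(d+r_2)}-1\Big)^2=1.\label{K3}
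\end{gather}
The equality in \eqref{K1} has the same form as the cavity equation (16) of \cite{JMR}.

\begin{lemma}\label{le:system}
Let $\mu$ have a regular edge. Then a stationary system exists. Every stationary system attains $\V(\vs)$ and has the following properties.

(a) For each $\theta$, $d$ is a continuous, nondecreasing, unbounded function of $|g|$. Moreover $\Delta:=r_1-r_2>0$ and $\inf(d+r_2)>0$. If $p=0$, then $d=\max\{a+\vs b+2f^-,\ \tau|g|-r_1\}$, and $\sigma=f^-$ whenever $\tau|g|<\Delta$.

(b) Write $X=\eta(\tau g,\theta)$ and $\phi(\ell,\theta)=\eta(\ell,\theta)/m_1-\ell$. Then $\phi$ is Lipschitz in $\ell$, and at $\ell=\tau g$,
\[
\E[g\phi]=0,\qquad \tau^2=\frac1{m_1^2}\int\frac{d\nu}{(\lambda+\gamma)^2}+R'(\gamma)\E\phi^2,\qquad R'(\gamma)\,\E(\partial_\ell\phi)^2<1 .
\]
\end{lemma}

\begin{proof}
\emph{Existence of a maximizer.} For the moment allow $\gamma,\omega\ge-\lambda_-$ and $d+R(\gamma),\,d+R(\omega)\ge0$, extending $R$ by continuity and keeping the constraints $C_1,C_2\ge0$. Along a maximizing sequence $\E\sigma$ is bounded. By Markov's inequality the harmonic means are bounded, and so are $\gamma$ and $\omega$. By Koml\'os' theorem \cite{Kom}, the Ces\`aro means of a subsequence converge almost surely. Concavity and Fatou's lemma show that the limit is a maximizer. The objective increases strictly with $\gamma$, so at a maximizer $\gamma$ is the largest value feasible for $\sigma$.

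At a maximizer $d$ is not constant. Otherwise $C_1=d-\gamma$, so $\gamma=d$. Put $\chi=1_{\{|g|>L\}}$ and $q=\E[g^2\chi]$, and replace $(d,\gamma)$ by $(d+\ep\chi,\gamma_\ep)$ with $\gamma_\ep=d+\ep q/2$. Since $\mu$ has no atom at $\lambda_-$, the number $y=d+R(\gamma_\ep)=1/m(\gamma_\ep)-\ep q/2$ satisfies $y/\ep\to\infty$ as $\ep\downarrow0$. Hence $H_{g^2}(y+\ep\chi)=y+\ep q(1+o(1))$, and the new point is feasible. The first term of the objective gains at least a fixed multiple of $\ep q$, while the second loses at most $\ep q/(2L^2)$. For large $L$ this is a contradiction.

It follows that $r\mapsto H_w(d+r)-r$ is strictly increasing. Also
\[
R'(s)=m(s)^{-2}\int(\lambda+s)^{-2}d\mu-1\longrightarrow\infty\qquad(s\downarrow-\lambda_-).
\]
This is clear if $m$ stays bounded. If it does not, use $m(s)\le\big(\mu[\lambda_-,\lambda_-+t]\int(\lambda+s)^{-2}d\mu\big)^{1/2}+1/t$ with $t$ small. So if the value $-\lambda_-$ is feasible for one of the constraints, slightly larger values are feasible too. Therefore $\gamma>-\lambda_-$, and we can choose $\omega>-\lambda_-$.

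\emph{Stationarity.} A large constant $\sigma$ is strictly feasible. Hence there are multipliers $\alpha_1,\alpha_2\ge0$, with $\alpha_jC_j=0$, such that our point maximizes the objective plus $\alpha_1C_1+\alpha_2C_2$. Here $\alpha_1>0$, since otherwise $\gamma$ could be increased. Define $\tau,p$ by $2\alpha_1=\tau^2m_1^2$ and $2\alpha_2=pm_2^2$. Varying $\sigma$ on sets where the denominators are bounded away from zero gives \eqref{K1}. Complementarity gives the first equations of \eqref{K2} and \eqref{K3}.

We next derive (a) from \eqref{K1} and maximality. By \eqref{K1}, $d$ is the larger of $a+\vs b+2f^-$ and the root of $X^2+Y^2=1$. This root increases continuously to infinity with $|g|$, and it is $\tau|g|-r_1$ if $p=0$. Chebyshev's association inequality, applied for each $\theta$, gives
\[
\E\frac{g^2}{d+r_2}<\E\frac1{d+r_2}\le m_2 .
\]
Thus $C_1(\sigma,\omega)>0$, so $\gamma>\omega$ and $\Delta>0$. If $p>0$, then $d+r_2\ge\sqrt p$. If $p=0$, then $d+r_1>\Delta$ forces $\sigma=f^-$ for $\tau|g|<\Delta$. So $d$ takes its minimum with positive probability, and again $\inf(d+r_2)>0$.

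We may now differentiate the Lagrangian in $\gamma$ and $\omega$, which gives the remaining equations of \eqref{K2} and \eqref{K3}. Conversely, \eqref{K1}--\eqref{K3} are the first-order conditions for this concave Lagrangian, whose supergradients are supplied by \eqref{harm}. So every stationary system is a maximizer and satisfies (a).

\emph{Proof of (b).} The two equalities restate \eqref{K2}. The function $\eta$ is odd, continuous and bounded in $\ell$. For $\ell>0$ it is linear where $\sigma=f^-$, and it equals $(1-Y^2)^{1/2}$ elsewhere, so it is nondecreasing. Also $\eta/\ell=1/(d+r_1)$ is bounded and nonincreasing for $\ell>0$. Hence $\eta$ is Lipschitz and $0\le\eta'\le1/(d+r_1)$, where $\eta'=\partial_\ell\eta$. The upper bound is strict with positive probability, because $\eta$ is bounded.

Define $\tilde d\in[d,\infty]$ by $\eta'=1/(\tilde d+r_1)$. The function $\tilde C(s)=H_1(\tilde d+R(s))-R(s)-s$ is concave on $[\omega,\infty)$, and $\tilde C(\omega)>C_2(\sigma,\omega)\ge0$. Gaussian integration by parts gives $\E\eta'=m_1$, that is, $\tilde C(\gamma)=0$. Since $\gamma>\omega$,
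\[
0>\tilde C'(\gamma)=\big(\E\eta'^2/m_1^2-1\big)R'(\gamma)-1=R'(\gamma)\,\E(\partial_\ell\phi)^2-1.\qedhere
\]
\end{proof}

\section{Approximate complementary solutions}

Fix $\vs$ such that $\mu$ has a regular edge, and fix a stationary system. We write $x\approx y$ if $\|x-y\|\to0$ in probability.

Following \cite{Bol,RSF,Tak}, we generate $O$ a few vectors at a time. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. Suppose that orthonormal systems $e_1,\dots,e_j$ and $e'_1,\dots,e'_j$ have been chosen, with $Oe_k=e'_k$.
\begin{itemize}
\item A \emph{forward query} of $u$ appends $u$ to the first system and $\xi_{j+1}$ to the second, and applies Gram--Schmidt to both.
\item A \emph{backward query} of $u$ appends $\xi_{j+1}$ to the first system and $u$ to the second, and does the same.
\end{itemize}
The vector $u$ may depend on the past and on independent auxiliary randomness. Nothing is done if $u$ is already in the relevant span. After a bounded number of queries, let $E$ be the span of the $e_k$. Complete $O$ by an independent uniform isometry from $E^\perp$ onto the orthogonal complement of the $e'_k$. Each step samples from the correct conditional law, so $O$ is Haar distributed. Since only boundedly many directions are projected out,
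\begin{equation}\label{gauss}
e_k\approx\xi_k\ \text{ for backward queries},\qquad e'_k\approx\xi_k\ \text{ for forward queries}.
\end{equation}

We use the following consequence. Suppose that each forward query $u$ is asymptotically orthogonal to the $\xi_k$ of earlier backward queries, and that the inner products between forward queries converge to constants. Omit any query whose new component tends to zero. Expanding $u$ in the $e_k$ shows that $Ou\approx\ell'$, where $\ell'$ is a linear combination of the forward $\xi_k$ with constant coefficients. We call $\ell'$ the \emph{answer}. The covariances of the answers are the limiting inner products of the queries. The same holds for backward queries, with $O^T$ in place of $O$.

Below, $T$ is a number of iterations, which stays fixed as $n\to\infty$. The symbol $o_T(1)$ denotes a quantity whose norm is w.h.p.\ at most $\ep_T$, where $\ep_T\to0$ as $T\to\infty$.

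\begin{lemma}\label{le:amp}
For every $T$, a bounded number of queries produces a standard Gaussian vector $(g_i)$, which is a linear combination of the backward $\xi_k$ with constant coefficients, with the following properties. Let $\bar x_i,\bar\sigma_i,d_i,Y_i$ be the values of $X,\sigma,d,Y$ at $(g_i,\theta_i)$. Let $D=\Diag(d_i)$ and $G=G(\vs,\bar\sigma)=D+O^T\Lambda O$.

(a) $G\bar x=c+o_T(1)$, and
\begin{equation}\label{value}
\tfrac12\ip{\bar x}{G\bar x}-\ip c{\bar x}-\tfrac1n\sum_i(f_i+\bar\sigma_i)^+=\V(\vs)+o_T(1).
\end{equation}

(b) For every $\ep>0$, a bounded number of further queries produces a matrix $Z$, whose $i$th row has Euclidean length $Y_i$, such that $\tr(Z^TGZ)\le\ep n$ w.h.p.
\end{lemma}

\begin{proof}
(a) Put $\psi(y)=m_1^{-1}(\Lambda+\gamma)^{-1}(c_0+y)-y$, and let $\phi$ act coordinatewise. Start with an auxiliary Gaussian vector $y^0$ of variance $\E\phi^2$. For $t=1,\dots,T$, define $\ell^t$ and $y^t$ as the answers
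\[
\ell^t\approx O^T\psi(y^{t-1}),\qquad y^t\approx O\phi(\ell^t).
\]
The required orthogonality holds because $\E[g\phi]=0$ and because the normalized trace of $m_1^{-1}(\Lambda+\gamma)^{-1}-I$ tends to zero. The normalized trace of the square of this matrix tends to $R'(\gamma)$. So by Lemma \ref{le:system}(b) and induction, every $\ell^t$ has variance $\tau^2$. For $t\ge2$, the coordinates satisfy
\[
\E(\ell^{t+1}-\ell^t)^2=R'(\gamma)\,\E(y^t-y^{t-1})^2,\qquad \E(y^t-y^{t-1})^2\le\E(\partial_\ell\phi)^2\;\E(\ell^t-\ell^{t-1})^2 .
\]
The inequality follows from the Hermite expansion of $\phi$, since $1-\rho^j\le j(1-\rho)$ for $|\rho|\le1$. By Lemma \ref{le:system}(b), the differences decay geometrically.

Take $(g_i)=\ell^T/\tau$. Then $\bar x=m_1(\phi(\ell^T)+\ell^T)$, so
\[
O\bar x\approx m_1\big(y^T+\psi(y^{T-1})\big)=(\Lambda+\gamma)^{-1}(c_0+y^T)+o_T(1).
\]
Here the superscript $T$ on $\ell$ and $y$ is the iteration index. It follows that $\ip c{\bar x}=\int d\nu/(\lambda+\gamma)+o_T(1)$, and that
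\[
O^T(\Lambda+\gamma)O\bar x=c+\phi(\ell^T)+o_T(1).
\]
Add $(D+r_1)\bar x=\ell^T$ and use $r_1+\gamma=1/m_1$. This gives $G\bar x=c+o_T(1)$, and \eqref{value} follows by the law of large numbers.

(b) If $p=0$, take $Z=0$. Otherwise put
\[
U=(D+r_2)^{-1},\qquad N_1=U/m_2-I,\qquad N_2=(\Lambda+\omega)^{-1}/m_2-I .
\]
These matrices are bounded. By \eqref{K3}, their normalized traces tend to zero, and the product of the normalized traces of their squares tends to one. Start from an auxiliary standard Gaussian vector $\zeta^0$. Query $N_1\zeta^{t-1}$ forward, query $N_2$ times the answer backward, and call the second answer $\zeta^t$. By induction, each query is asymptotically orthogonal to all earlier queries and answers on its side. So the $\zeta^t$ are independent standard Gaussian vectors, independent of $(g_i)$, and $\zeta^t\approx O^TN_2ON_1\zeta^{t-1}$.

From $r_2+\omega=1/m_2$ we obtain the identity
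\[
GU=m_2\,O^T(\Lambda+\omega)O\,\big(I-O^TN_2ON_1\big).
\]
For $j=1,\dots,K$ let $w^j=K^{-1/2}\sum_{t=(j-1)K}^{jK-1}\zeta^t$. The sum telescopes under the last factor, so $\|GUw^j\|\le CK^{-1/2}$ w.h.p. Therefore $Z_0=\sqrt{p/K}\,U[w^1,\dots,w^K]$ satisfies $\tr(Z_0^TGZ_0)\le CnK^{-1/2}$ w.h.p.

Let $Z$ be $Z_0$ with its rows rescaled to the lengths $Y_i$. The squared Frobenius norm of $Z-Z_0$ is $O(n/K)$ w.h.p., so the contribution of $O^T\Lambda O$ changes by $O(nK^{-1/2})$. The contribution of $D$ is $n\E[dY^2]+o(n)$ for both matrices. It remains to take $K$ large.
\end{proof}

\section{Dual feasibility and the optimal value}

We use Schultz's theorem \cite{Sch}: the norm of any polynomial in independent normalized GOE matrices converges almost surely to the norm of the same polynomial in free semicircular variables. We also use the standard concentration of Lipschitz functions on $SO(N)$ and on products of spheres \cite{Led}. The inequality for free variables in the next proof is a form of a known spectral bound; see \cite{Leh}.

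\begin{lemma}\label{le:free}
Fix $0<l<L$ and $h,\ep>0$. There is $\kappa>0$ such that the following holds for all large $N$. Let $S,S'$ be symmetric $N\times N$ matrices with eigenvalues in $[l,L]$, and suppose that the eigenvalues of each have harmonic mean at least $h$. If $Q$ is Haar orthogonal, then
\[
\Prob\big(\lambda_{\min}(S+Q^TS'Q)<h-\ep\big)\le e^{-\kappa N}.
\]
\end{lemma}

\begin{proof}
A reflection that commutes with $S'$ lets us take $Q\in SO(N)$. The smallest eigenvalue is a $2L$-Lipschitz function of $Q$ in the Frobenius norm. So it suffices to show that its median is at least $h-\ep/2$ for large $N$. By compactness, we may assume that both eigenvalue distributions converge.

Let $W,W'$ be independent GOE matrices. We may realize the two summands with the ordered eigenvectors of $W$ and $W'$. Shift the quantile maps from the semicircle law to the two limiting laws slightly to the right, and approximate them from below. This gives positive continuous functions $F,F'$ such that, w.h.p., the summands dominate $F(W)$ and $F'(W')$. We can arrange that $F$ and $F'$ have harmonic means at least $h'=h-\ep/4$ under the semicircle law. By Schultz's theorem and polynomial approximation, it suffices to prove $F(s)+F'(s')\succeq h'$ for free semicircular $s,s'$.

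In the free product Hilbert space, let $P_1$ project onto the vacuum and the words that do not begin in the first factor. Define $P_2$ symmetrically. The space is the tensor product of the first factor with the range of $P_1$. By \eqref{harm}, multiplication by $F$ on the first factor dominates $h'$ times the projection onto the constants. Thus $F(s)\succeq h'P_1$, and likewise $F'(s')\succeq h'P_2$. Finally, $P_1+P_2\succeq I$.
\end{proof}

We return to the setting of Lemma \ref{le:amp}, and allow any bounded number of further queries. Put $h=1/m_2=r_2+\omega$. Let $J$ project onto the span of the backward $e_k$, and let $J'$ project onto the span of the forward $e'_k$. Then $J+O^TJ'O$ is the projection $z\mapsto z_E$ onto $E$.

\begin{lemma}\label{le:psd}
Let $\hat d(|g|,\theta)$ be bounded and nondecreasing in $|g|$, with $\inf(\hat d+r_2)>0$ and $\E[1/(\hat d+r_2)]<m_2$. Let $\hat D=\Diag(\hat d(|g_i|,\theta_i))$.

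(a) There are $\ep_0,\delta_0>0$, independent of $T$, such that w.h.p.
\[
D'+O^T\Lambda O\succeq\ep_0I
\]
for every $D'$ obtained from $\hat D$ by lowering at most $\delta_0n$ entries to $\inf\hat d$.

(b) W.h.p.\ $\hat D+r_2\succeq hJ$. If $\hat DE\subseteq E$, then for every $\ep'>0$, w.h.p., all $z$ satisfy
\[
\ip z{(\hat D+O^T\Lambda O)z}\ge\ip{z_E}{(\hat D+r_2-hJ)z_E}-\ep'\|z\|^2 .
\]
\end{lemma}

\begin{proof}
Choose $\ep>0$ so small that $u=1/(\hat d+r_2-4\ep)$ is positive and bounded, with $\E u<1/h$. Put $M=D'+r_2-4\ep$ and $M'=\Lambda+\omega+\ep$.

First let $D'=\hat D$. By \eqref{gauss}, a unit vector $z$ in the range of $J$ is close to a standard Gaussian vector whose coordinates have some correlation $\rho$ with the $g_i$. This range has bounded dimension. So, uniformly in $z$,
\[
\ip z{M^{-1}z}=\rho^2\E[g^2u]+(1-\rho^2)\E u+o(1)\le\E u+o(1),
\]
where we used that $u$ is nonincreasing in $|g|$. The empirical fourth moments of these Gaussian vectors are uniformly at most $4$ w.h.p. So changing $\delta_0n$ entries of $\hat D$ changes $\ip z{M^{-1}z}$ by at most $C\sqrt{\delta_0}+o(1)$. It changes $n^{-1}\tr M^{-1}$ by at most $C\delta_0$. Here $C$ does not depend on $T$.

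Hence for small $\delta_0$, w.h.p., every $D'$ satisfies $JM^{-1}J\preceq J/h$, which is equivalent to $M\succeq hJ$. Also the eigenvalues of $M$ have harmonic mean above $h$. Since $m(\omega+\ep)<1/h$, the same argument gives $M'\succeq hJ'$ and the same bound on the harmonic mean for $M'$. These events do not involve the final completion of $O$.

With $P_\perp$ the projection onto $E^\perp$, we have
\begin{equation}\label{split}
D'+O^T\Lambda O=(M-hJ+\ep)+O^T(M'-hJ'+\ep)O-hP_\perp+\ep I .
\end{equation}
Minimize each of the first two quadratic forms separately over $z_E$. This gives Schur complements $S$ on $E^\perp$ and $S'$ on $(OE)^\perp$, with eigenvalues between $\ep$ and a constant. They differ from compressions of $M+\ep$ and $M'+\ep$ by matrices of bounded rank. By interlacing, their harmonic means are at least $h$ for large $n$.

Given the queries, $O$ is a uniform isometry between these two spaces. By Lemma \ref{le:free}, the matrix \eqref{split} is at least $\ep/2$, except with probability $e^{-\kappa n}$, where $\kappa$ does not depend on $T$ or $\delta_0$. For small $\delta_0$ there are fewer than $e^{\kappa n/2}$ choices of $D'$. This proves (a).

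For (b), note that $\hat D+r_2\succeq M\succeq hJ$. If $\hat DE\subseteq E$, the first matrix in \eqref{split} is block diagonal with respect to $E\oplus E^\perp$, and we can keep its block on $E$. Since $\ep$ can be taken arbitrarily small, (b) follows.
\end{proof}

For any $\ep>0$, the function $\hat d=\min\{d+\ep,L\}$ satisfies the hypotheses when $L$ is large. Hence
\begin{equation}\label{almost}
G+\ep I\succeq0\quad\text{w.h.p., for every }\ep>0\text{ and every }T.
\end{equation}

\begin{theorem}\label{th:value}
Assume (A1) and (A2). Then, in probability,
\[
\frac1n\sup_{S^+}\Pi\ \longrightarrow\ \V_*:=\max_{\vs\ge-\alpha}\Big\{\V(\vs)-\tfrac12\vs^2-\alpha\vs\Big\},
\]
and the maximum is attained at a unique point $\vs_*$. No regularity of the edge is required.
\end{theorem}

\begin{proof}
Let $V_n(\vs)=n^{-1}\sup_\sigma\Pi(\vs,\sigma)+\frac12\vs^2+\alpha\vs$. We show that $V_n(\vs)\to\V(\vs)$, first for a regular edge.

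\emph{Lower bound.} Use the multipliers $\bar\sigma_i+\ep$. By \eqref{almost}, $G_\ep=G+2\ep I\succeq\ep I$ w.h.p. For large $T$, the residual $q=c-G_\ep\bar x$ has norm at most $3\ep$ w.h.p. Therefore
\[
\ip c{G_\ep^{-1}c}=\ip c{\bar x}+\ip q{\bar x}+\ip q{G_\ep^{-1}q}\le\ip c{\bar x}+12\ep .
\]
With Lemma \ref{le:amp}(a), this gives $V_n(\vs)\ge\V(\vs)-8\ep$ w.h.p.

\emph{Upper bound.} Let $\sigma'\ge0$ with $G'=G(\vs,\sigma')\succ0$, and put $s_i=\bar x_i^2+Y_i^2$. Then
\begin{align}
-\tfrac12c^TG'^{-1}c&\le\tfrac12\bar x^TG'\bar x-c^T\bar x+\tfrac12\tr(Z^TG'Z)\label{upper}\\
&=\tfrac12\bar x^TG\bar x-c^T\bar x+\tfrac12\tr(Z^TGZ)+\sum_i(\sigma'_i-\bar\sigma_i)s_i .\nonumber
\end{align}
By \eqref{K1}, $\bar\sigma_i$ maximizes $t\mapsto ts_i-(f_i+t)^+$ on $t\ge0$. Hence Lemma \ref{le:amp} gives $V_n(\vs)\le\V(\vs)+\ep$ w.h.p., on taking $T$ large.

\emph{General edges.} Choose a small $\ep>0$ such that $\lambda_-+\ep$ is not an atom of $\mu$ or $\nu$. Consider the spectral subspace of $\Lambda$ below $\lambda_-+\ep$. On it, replace $\Lambda$ by a matrix with equally spaced eigenvalues in $[\lambda_-,\lambda_-+\ep]$, whose top eigenspace contains the component of $c_0$. The new matrix satisfies the convergence conditions of (A2) and has a regular edge.

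A change of norm $t$ in $\Lambda$ can be absorbed by adding $t/2$ to every $\sigma_i$. So $V_n(\vs)$ changes by at most $\ep/2+o(1)$. In \eqref{limit}, moving mass of $\mu$ and $\nu$ to the right increases $R$, preserves feasibility and improves the objective. A translation of both measures by $t$ to the left is absorbed by $(\sigma,\gamma,\omega)\mapsto(\sigma+t/2,\gamma+t,\omega+t)$. So $\V(\vs)$ changes by at most $\ep/2$. Now let $\ep\to0$.

\emph{Maximization over $\vs$.} The function $V_n$ is concave and, by the absorption argument, Lipschitz with constant $\|B\|/2$. Hence the convergence is uniform on compact sets, $\V$ is concave, and the maximization can be restricted to a fixed compact interval. The term $-\vs^2/2$ makes the maximizer unique.
\end{proof}

\section{Existence and uniqueness criteria}

From now on $\vs=\vs_*$, and $\mu,\nu,m,R$ refer to this value. Suppose that $f\ge0$, and put $d_0=a+\vs_*b$. A \emph{clipped solution} is a pair $\tau>0$, $\gamma>-\lambda_-$, with $d_0+R(\gamma)>0$ for all $\theta$, that solves the two equations \eqref{K2} with
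\[
X=\max\Big\{-1,\ \min\Big\{1,\ \frac{\tau g}{d_0+R(\gamma)}\Big\}\Big\}.
\]
We call it \emph{stable} if there is $\omega>-\lambda_-$, with $d_0+R(\omega)>0$ for all $\theta$, such that
\begin{equation}\label{stable}
\E\,\frac1{\max\{d_0,\ \tau|g|-R(\gamma)\}+R(\omega)}\ \le\ m(\omega).
\end{equation}
We call it \emph{strictly stable} if the inequality can be made strict. By Lemma \ref{le:system}(a), when the edge is regular, the stable clipped solutions are exactly the stationary systems with $p=0$.

\begin{theorem}\label{th:exact}
Assume (A1), (A2) and a regular edge at $\vs_*$. Suppose that $f\ge0$ and that a strictly stable clipped solution exists. Then w.h.p.\ $\Pi$ has a maximizer $(\vs^\circ,\sigma^\circ)$ in $S^+$, and with $x^\circ=G(\vs^\circ,\sigma^\circ)^{-1}c$ and $v^\circ=(1,\dots,1)$, the point $(x^\circ,v^\circ)$ is feasible and
\[
P(x^\circ,v^\circ)=\min P=\Pi(\vs^\circ,\sigma^\circ).
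\]
On the same event, every global minimizer has $x=x^\circ$. In probability, $n^{-1}\min P\to\V_*$, and the empirical distribution of the coordinates of $x^\circ$ converges to the law of $X$.
\end{theorem}

\begin{proof}
Use the stationary system with $p=0$ for which \eqref{stable} is strict. Lemma \ref{le:psd}(a) applies to $\hat d=\min\{d,L\}$ for large $L$, and gives constants $\ep_0,\delta_0$. In particular $G\succeq\ep_0I$ w.h.p. By Lemma \ref{le:amp}(a),
\[
\tilde x:=G^{-1}c=\bar x+o_T(1),\qquad n^{-1}\Pi(\vs_*,\bar\sigma)=\V_*+o_T(1).
\]

Consider the convex problem
\[
\min\Big\{\tfrac12\tr(A\Sigma)-c^Tx+\tfrac1{2n}\big(\tfrac12\tr(B\Sigma)-\alpha n\big)^2-\sum_if_i\ \Big|\ \Sigma\succeq xx^T,\ \Sigma_{ii}\le1\Big\}.
\]
Its feasible set is compact and has interior points. So it has a solution $(x^\circ,\Sigma^\circ)$ with multipliers $\sigma^\circ\ge0$. With $\vs^\circ=\tr(B\Sigma^\circ)/(2n)-\alpha$ and $G^\circ=G(\vs^\circ,\sigma^\circ)$, the optimality conditions are
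\begin{equation}\label{kkt}
G^\circ\succeq0,\qquad G^\circ x^\circ=c,\qquad G^\circ(\Sigma^\circ-x^\circ x^{\circ T})=0,\qquad \sigma_i^\circ(1-\Sigma^\circ_{ii})=0 .
\end{equation}
The optimal value equals $\sup_{S^+}\Pi$, as one sees by adding a small constant to each $\sigma_i^\circ$. As in \eqref{identity}, this value is at least
\[
\Pi(\vs_*,\bar\sigma)+\tfrac12(x^\circ-\tilde x)^TG(x^\circ-\tilde x)+\tfrac n2(\vs^\circ-\vs_*)^2 .
\]
Theorem \ref{th:value} therefore gives $x^\circ=\bar x+o_T(1)$ and $\vs^\circ=\vs_*+o_T(1)$.

It remains to prove that $G^\circ\succ0$. We have
\[
2\Diag(\sigma^\circ)x^\circ=c-(A+\vs^\circ B)x^\circ=2\Diag(\bar\sigma)\bar x+o_T(1).
\]
Since $p=0$, \eqref{K1} gives $|\bar\sigma_i\bar x_i|=\bar\sigma_i$, while $|\sigma_i^\circ x_i^\circ|\le\sigma_i^\circ$. Hence $(\bar\sigma-\sigma^\circ)^+=o_T(1)$. For large $T$, w.h.p., we thus have $\sigma_i^\circ\ge\bar\sigma_i-\ep_0/8$ for all but at most $\delta_0n$ indices. At the remaining indices, $a_i+\vs_*b_i+2\sigma_i^\circ\ge\min d_0=\inf\hat d$. Lemma \ref{le:psd}(a) now gives
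\[
G^\circ\succeq\big(\ep_0-\ep_0/4-|\vs^\circ-\vs_*|\,\|B\|\big)I\succ0 .
\]
By \eqref{kkt}, $\Sigma^\circ=x^\circ x^{\circ T}$. The statements on minimizers follow from \eqref{identity}. The limits follow from Theorem \ref{th:value} and from $x^\circ=\bar x+o_T(1)$.
\end{proof}

\section{Fixed costs and a linear duality gap}

For the converse we must exclude every feasible point, including those that differ from $\bar x$ by a long vector in the approximate kernel of $G$. We show that such vectors are too close to Gaussian to move the coordinates of $\bar x$ onto $\{0,\pm1\}$.

\begin{theorem}\label{th:gap}
Assume (A1), (A2) and a regular edge at $\vs_*$. Suppose that either $\Prob(f<0)>0$, or $f\ge0$ and there is no stable clipped solution. Then there is $\ep>0$ such that w.h.p.
\[
\min P\ \ge\ \sup_{S^+}\Pi+\ep n .
\]
\end{theorem}

\begin{proof}
Take a stationary system. By hypothesis, $p>0$ or $\Prob(f<0)>0$. Define
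\[
\rho(y)=\min\{1,\dist(y,\{0,\pm1\})\},\qquad \Phi(x)=\frac1n\sum_i\min\{\bar\sigma_i,1\}\,\rho(x_i).
\]
The function $\Phi$ is $1$-Lipschitz. Every feasible point satisfies $v_i-x_i^2\ge\rho(x_i)$. With $z=x-\bar x$, the identity \eqref{identity} and Lemma \ref{le:amp}(a) give, uniformly over feasible points,
\[
n^{-1}P(x,v)\ge\V_*+\tfrac12\ip z{Gz}+\Phi(x)+o_T(1).
\]
In view of \eqref{almost} and Theorem \ref{th:value}, it suffices to find $k_1,k_2>0$, independent of $T$, such that w.h.p.
\begin{equation}\label{goal}
x\in[-1,1]^n,\quad \ip z{Gz}\le k_1\quad\Longrightarrow\quad\Phi(x)\ge k_2 .
\end{equation}

\emph{Step 1: two scalar bounds.} Let $u=1/(d+r_2)$. We claim that
\[
\beta:=\inf_{t\in\R}\E\big[\min\{\sigma,1\}\,\rho(X+t\tau ug)\big]>0 .
\]
The expectation is continuous in $t$ and has a positive limit as $|t|\to\infty$. Suppose that it vanishes at some $t$. For large positive $g$ we have $\sigma>f^-$, so
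\[
X+t\tau ug=(1-pu^2)^{1/2}\,(1+t+t\Delta u).
\]
This expression takes values in $\{0,\pm1\}$, so it is constant for $u$ in an interval. Its square is a polynomial in $u$, and $\Delta>0$. Hence $t=0$ and $p=0$. Then some type $\theta$ has $f<0$, and for this type $\sigma>0$ for all $g$. But $X$ passes continuously from $0$ to $1$, which is a contradiction.

Next, for a standard normal variable $g'$ and all real $y,s$,
\begin{equation}\label{smooth}
\E\rho(y+sg')\ge\rho(y)/16 .
\end{equation}
Indeed, the set $\{\rho<\rho(y)/8\}$ consists of three intervals of length $\rho(y)/4$, at distance at least $7\rho(y)/8$ from $y$. A normal density is at most $1/(4r)$ at distance $r$ from its centre. So this set has probability less than $1/2$.

\emph{Step 2: a step function.} Let $\delta>0$ be small. Choose $L$ with $\Prob(|g|>L)=\delta$, and let $I=\{i:|g_i|>L\}$. Raising $d$ by $1$ on $\{|g|>L\}$ makes the second constraint of \eqref{limit} strict. So there is a step function $\hat d\le d+1_{\{|g|>L\}}$ that satisfies the hypotheses of Lemma \ref{le:psd}, with $\hat d+r_2\ge\frac12\inf(d+r_2)$. W.h.p., the matrix $\hat G=\hat D+O^T\Lambda O$ has smallest eigenvalue at least $\ep_0=\ep_0(\delta)>0$.

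Refine $\hat d$ upwards, keeping these properties and the same $\ep_0$, so that $0\le d-\hat d\le k_1$ on $\{|g|\le L\}$. The constant $k_1\le\delta$ is chosen in Step 4. Partition the indices into \emph{cells} according to $\theta_i$, membership of $I$, and the step that contains $|g_i|$. There are boundedly many cells, each of size proportional to $n$. Query forward the restriction of each existing $e_k$ to each cell. Then $E$ is a direct sum of subspaces supported on cells, and $\hat DE\subseteq E$.

Let $x$ satisfy the hypothesis of \eqref{goal}. Then $|z_i|\le2$. Below, $C$ denotes constants that depend neither on $\delta$ nor on $T$.

\emph{Step 3: the component in $E$.} W.h.p., $\ip z{\hat Gz}\le k_1+4|I|/n\le6\delta$. Put $M=\hat D+r_2$ and $K=M-hJ$. Lemma \ref{le:psd}(b) gives $0\preceq K\preceq M$ and $\ip{z_E}{Kz_E}\le7\delta$. Since $KM^{-1}K\preceq K$,
\[
\|z_E-hM^{-1}Jz\|^2=\|M^{-1}Kz_E\|^2\le C\delta .
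\]
By \eqref{gauss}, $hJz$ is within $\delta$ of a vector $\zeta$ in a finite family $\mathcal Z$ of fixed linear combinations of the backward $\xi_k$, with standard deviations at most $2h$. The size of $\mathcal Z$ does not depend on $n$. The diagonal matrices $M^{-1}$ and $U=(D+r_2)^{-1}$ differ by at most $C\delta$ off $I$, and by at most $C$ on $I$. Using the fourth moment of $\zeta$, we get
\begin{equation}\label{zE}
\|z_E-U\zeta\|\le C\delta^{1/4}.
\end{equation}

\emph{Step 4: the component in $E^\perp$.} By \eqref{almost}, $G+k_1\succeq0$ w.h.p. Its principal submatrix outside $I$ has norm at most a constant $C_\delta$. By the Cauchy--Schwarz inequality for this form, the restriction of $(G+k_1)z$ to the complement of $I$ has norm at most $(5C_\delta k_1)^{1/2}$. So the same restriction of $\hat Gz$ has norm at most $(5C_\delta k_1)^{1/2}+4k_1$. Choose $k_1$ to make this at most $\ep_0\delta$. Then $z$ is within $\delta$ of $\hat G^{-1}(\R^I)$.

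Let $\mathcal N$ be the projection of $\hat G^{-1}(\R^I)$ onto $E^\perp$. Its dimension is at most $2\delta n$ w.h.p. With \eqref{zE}, we obtain
\begin{equation}\label{reduce}
\Phi(x)\ge\min\{\Phi(\bar x+U\zeta+y)\mid\zeta\in\mathcal Z,\ y\in\mathcal N,\ \|y\|\le3\}-C\delta^{1/4}.
\end{equation}

\emph{Step 5: rotations within cells.} By Step 1 and the law of large numbers, $\Phi(\bar x+U\zeta)\ge\beta/16-o(1)$ for all $\zeta\in\mathcal Z$. Condition on the queries. Let $\Gamma$ be the group of orthogonal maps that fix $E$ pointwise and preserve the coordinate subspace of each cell. For $Q\in\Gamma$, the matrices $OQ$ and $O$ have the same conditional law, and $Q$ commutes with $\hat D$ and preserves $\R^I$. So we may replace $\mathcal N$ by $Q\mathcal N$, where $Q$ is independent and Haar distributed in $\Gamma$, and then condition on $\mathcal N$.

Fix $y\in\mathcal N$ with $\|y\|\le3$. The restrictions of $Qy$ to the cells are independent and uniform on spheres of bounded codimension. Delete from the sum defining $\Phi$ the cells on which the mean square of $y$ exceeds $288/\beta$. They contain at most $\beta n/32$ indices. On each remaining cell, $Qy$ can be coupled to independent centred normal coordinates with an error of norm $o(1)$. By \eqref{smooth}, the remaining part of $\Phi(\bar x+U\zeta+Qy)$ has mean at least
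\[
\tfrac1{16}\big(\beta/16-\beta/32\big)-o(1)=\beta/512-o(1).
\]
Each remaining sphere has squared radius at most $300/\beta$ times its dimension. Concentration on their product gives
\[
\Prob\big(\Phi(\bar x+U\zeta+Qy)<\beta/1024\big)\le e^{-\kappa n},
\]
where $\kappa>0$ depends only on $\beta$, and not on the number of cells.

The ball of radius $3$ in $\mathcal N$ has a $\delta$-net with at most $(9/\delta)^{2\delta n}$ points. Choose $\delta$ so that $2\delta\log(9/\delta)<\kappa$ and $\delta+C\delta^{1/4}<\beta/2048$. A union bound and \eqref{reduce} give \eqref{goal} with $k_2=\beta/2048$. The constants were fixed in the order $\beta,\kappa,\delta,\ep_0,k_1$, and none depends on $T$.
\end{proof}

\section{Examples}

Let $W$ be a GOE matrix with limiting spectrum $[-2,2]$. Let $c$ have independent $N(0,s^2)$ coordinates, independent of $W$, with $s>0$. This is our model with $\Lambda$ a GOE matrix, $\mu$ the semicircle law and $\nu=s^2\mu$. Here $R=-m$, and $m$ ranges over $(0,1)$.

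\begin{example}[Boolean relaxation]
Take $A=W-3I$, $B=0$ and $f=0$. W.h.p.\ $G\succ0$ implies $\sigma\ge0$, so the constraints $\Sigma_{ii}\le1$ act as equalities. Theorem \ref{th:value} gives the value of the semidefinite relaxation of the Sherrington--Kirkpatrick model in a Gaussian field:
\begin{multline*}
\frac1n\max\Big\{c^Tx-\tfrac12\tr(W\Sigma)\ \Big|\ \Sigma\succeq xx^T,\ \Sigma_{ii}=1\Big\}\\
\longrightarrow\ \frac12\inf\Big\{s^2m_1+\E d\ \Big|\ \E\frac{g^2}{d-m_1}\le m_1,\ \ \E\frac1{d-m_2}\le m_2\Big\}.
\end{multline*}
The infimum is over $m_1,m_2\in(0,1)$ and functions $d(g)>\max\{m_1,m_2\}$.
\end{example}

\begin{example}[Box constraints]\label{ex:box}
Take $A=W+tI$, $B=0$ and $f\ge0$. The problem is nonconvex w.h.p.\ when $t<2$. With $r=t-m_1>0$, the equations \eqref{K2} become
\[
t=r+\frac{\Prob(\tau|g|<r)}r,\qquad \tau^2=s^2+\E\min\{1,\tau^2g^2/r^2\}.
\]
With $y=t-m_2>0$, condition \eqref{stable} becomes
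\[
y+I(y)\le t,\qquad\text{where}\quad I(y)=\E\frac1{y+(\tau|g|-r)^+}.
\]
In particular, the gap is linear for every $s$ when $t\le0$.

The equation for $\tau$ has a unique positive root, which is continuous in $r$ and satisfies $s^2\le\tau^2\le s^2+1$. Letting $r$ vary shows that a clipped solution exists whenever $s\ge1$ and $t>1/s$. For $y\le1$ and large $s$,
\[
0\le I(y)-\E\frac1{y+\tau|g|}\le\frac r{\tau y},\qquad \E\frac1{y+\tau|g|}=\sqrt{\frac2\pi}\ \frac{\log(\tau/y)+O(1)}\tau .
\]
Now let $t=k(\log s)/s$, with $k>0$ fixed and $s$ sufficiently large. If $k>\sqrt{8/\pi}$, the choice $y=\sqrt{\log s}/s$ gives strict stability. If $k<\sqrt{8/\pi}$, then $I(y)>t$ for all $y\le t$. So for large loads the transition from a linear gap to zero gap takes place at
\[
t\sim\sqrt{\frac8\pi}\ \frac{\log s}s .
\]
At this value of $t$, almost half of the eigenvalues of $A$ are negative.
\end{example}

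\begin{example}[Isotropic double well]
Take $A=W$, $B=I$ and $f\ge0$. The criterion is that of Example \ref{ex:box}, with $t=\vs_*$. Since $\V$ is $\frac12$-Lipschitz, $\vs_*\le\frac12-\alpha$. So for $\alpha\ge\frac12$ the gap is linear for every $s$.

For $\alpha<\frac12$, put $t_0=\frac12(\frac12-\alpha)$. Uniformly in $t\in[t_0,\frac12]$, as $s\to\infty$, the clipped solution becomes strictly stable (take $y=t_0/2$) and $\E X^2\to1$. Using in \eqref{upper} the vector $\bar x$ built at $t_0$ gives $\V(\vs)\le\V(t_0)+\frac12(\vs-t_0)\E X^2$. For large $s$ we have $\frac12\E X^2>t_0+\alpha$, and hence $\vs_*\ge t_0$. So for $\alpha<\frac12$ and all sufficiently large $s$, the gap is zero w.h.p.
\end{example}

In the last two examples, making any fixed positive fraction of the $f_i$ equal to a fixed negative number produces a linear gap, by Theorem \ref{th:gap}.

\section{Conclusions and further work}

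For randomly oriented data satisfying (A1) and (A2), the canonical dual value of $(\mathcal P_b)$ is given by the concave program \eqref{limit}, followed by a maximization over $\vs$. When the edge is regular and $f\ge0$, the inequality \eqref{stable} separates instances that the method solves exactly from instances with a gap of order $n$. The first class extends far beyond convex problems. When the edge is regular and a positive fraction of the variables carries a true fixed charge, the gap is always of order $n$.

We have not decided the case of equality in \eqref{stable}, and we have not computed the size of the linear gap. The results concern the dual \eqref{dual} and loads in random orientation. For perspective constraints, or for loads aligned with the coordinate axes, the multipliers need not be monotone in $|g|$, and Lemma \ref{le:psd} would have to be replaced.

\end{document}
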